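# The Sharp Speed–Distortion Law for Evolving Trees in Mixed-Curvature Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian spatio-temporal graph networks move node states through a product of hyperbolic, spherical and Euclidean spaces. Their geometric justification is static: every tree embeds almost isometrically in the hyperbolic plane. We determine what remains of this advantage when the tree evolves. Consider tree metrics on $n$ nodes whose distances lie in $[1,\Delta]$ and change at rate at most $1$, and let node states move at speed at most $S\ge2$. Over all products of constant-curvature spaces with the sum distance, with no limit on dimension or number of factors, the optimal worst-case distortion is

$$\Theta\left(1+\min\left\{\sqrt{\frac{\log\Delta}{S}},\ \sqrt{\frac{\log\log n}{\log S}}\right\}\right).$$

The lower bound holds even if the evolution is known in advance. Products of lines attain the bound, causally for the first term and with look-ahead for the second. For fixed $S$ and unrestricted $n$, Euclidean space is optimal up to a constant factor, even against products of arbitrary Hadamard manifolds and spheres.

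**Keywords:** Riemannian Manifolds, Metric Embeddings, Spatio-Temporal Graphs

## 1 Introduction

Hierarchies in communication and social networks change over time, and temporal graph models represent them by moving one latent point per node. Several such models use curved latent spaces [3, 26]. The Riemannian Liquid Spatio-Temporal Graph Network (RLSTG) of Lu et al. [17] drives the points by an ODE on a product of constant-curvature manifolds, and measures distance by summing over the factors.

The case for curvature rests on theorems about a single tree. The worst-case Euclidean distortion of a tree is $\Theta(\sqrt{\log\Delta})$ in terms of its diameter [5] and $\Theta(\sqrt{\log\log n})$ in terms of its size [18]. The hyperbolic plane achieves $1+\varepsilon$ [24]. Lu et al. use this last fact to compare lower bounds on trajectory length, and they name manifold selection as a direction for further work.

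A continuous-time model, however, cannot embed each snapshot separately. Its states must travel from one embedding to the next. This raises the question studied here: *with the best possible product manifold, how fast must the states move to represent an evolving tree with a given distortion?*

Our contributions are the following.

- We determine the optimal worst-case distortion up to absolute constants, jointly in size, diameter and speed, when the number of factors is unrestricted (Theorem 1).
- We prove the lower bound for all trajectories, hence for all architectures. A version with weaker dependence on the speed covers arbitrary nonpositively curved (CAT(0)) factors (Theorem 2).
- We give two matching constructions in products of lines. The first is causal and reaches constant distortion at speed $O(\log\Delta)$ (Theorem 3). The second uses look-ahead, and its distortion does not depend on $\Delta$ (Theorem 4).

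## 2 Related Work

**Geometric and Dynamic Graph Learning.** Mixed-curvature products were proposed by Gu et al. [13]. Separations between hyperbolic and Euclidean representations, such as [22, 24], concern fixed trees. Temporal hyperbolic models [3, 26] and the tracking of slowly varying networks in complex hyperbolic space [14] have been evaluated experimentally. Dynamic embedding algorithms control update time [4] or restrict how embedded distances may change [9]. Our constraint is instead on the motion of the embedded points.

**Lower Bounds for Metric Embeddings.** Diamond graphs give a square-root-logarithmic obstruction for Hilbert space [20]. They embed in $L_1$, so they cannot obstruct the products considered here. The work closest to our lower bound is that of Lee and Sidiropoulos [16]. They glue planar sheets to obtain doubling metrics with $L_1$ distortion $\Omega(\sqrt{\log n/\log\log n})$, using the monotone cuts of Cheeger and Kleiner [7]. Naor and Young [19] later obtained the sharp bound for doubling metrics from a Heisenberg group.

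We take from [16] the idea of comparing two planar sheets, and from coarse differentiation [11, 15] the telescoping of triangle defects. Our sheets form the space-time of an evolving tree. We replace the analysis of cuts by a metric inequality, which gives the sharp dependence on speed and applies beyond $L_1$. Its four-point expression is familiar from planar integral geometry [2].

**Embedding Constructions.** Our martingale perturbations are inspired by the diffusion of cuts with which Cheeger and Kleiner embed spaces of Lipschitz dimension one in $L_1$ [8]. We also use scale-by-scale Euclidean coordinates [21], the logarithmic number of light branches on a root path [18], and Lipschitz truncation [1].

## 3 Preliminaries

Logarithms are to base $2$, and $c,C$ denote positive absolute constants that may change from line to line.

**Product Geometries.** A *mixed-curvature product* is a space

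$$\mathbb P=\mathcal M_1\times\dots\times\mathcal M_k,\qquad d_{\mathbb P}(x,y)=\sum_{i=1}^k d_{\mathcal M_i}(x_i,y_i),$$

where each factor is a Euclidean space, a round sphere or a real hyperbolic space, of any dimension and curvature. This is the latent space of [17].

In a *generalized product*, each $\mathcal M_i$ may be any finite $\ell_2$-product of CAT(0) spaces and round spheres. This includes all Hadamard manifolds, as well as mixed-curvature products with their Riemannian distance.

**Evolving Trees.** A *tree metric* on a finite set $V$ is the restriction of the path metric of a weighted tree containing $V$. An *evolving tree of diameter at most $\Delta$* is a family $(d_t)_{t\in[0,T]}$ of tree metrics on $V$ with

$$1\le d_t(x,y)\le\Delta,\qquad |d_t(x,y)-d_s(x,y)|\le|t-s|\qquad(x\ne y).$$

Its topology may change, and the finite horizon $T$ is arbitrary.

**Trackers.** A *$(D,S)$-tracker* is a family of maps $f_t:V\to\mathbb P$ with

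$$\frac{d_t(x,y)}D\le d_{\mathbb P}(f_t(x),f_t(y))\le d_t(x,y),\qquad d_{\mathbb P}(f_t(x),f_s(x))\le S|t-s|.$$

We call $D$ the distortion and $S$ the speed. Thus $S$ bounds trajectory length per unit time. For $C\ge1$, shrinking $\mathbb P$ turns a $(D,CS)$-tracker into a $(CD,S)$-tracker, so constant factors in the speed are harmless.

Let $D^*(n,\Delta,S)$ be the infimum of those $D$ for which every evolving tree with at most $n$ nodes and diameter at most $\Delta$ has a $(D,S)$-tracker in some mixed-curvature product. The product may depend on the entire evolution. Throughout, $n\ge4$, $\Delta\ge2$ and $S\ge2$.

## 4 Speed and Distortion in Mixed-Curvature Products

### 4.1 The Speed–Distortion Law

**Theorem 1.** *With absolute implied constants,*

$$D^*(n,\Delta,S)=\Theta\left(1+\min\left\{\sqrt{\frac{\log\Delta}{S}},\ \sqrt{\frac{\log\log n}{\log S}}\right\}\right).$$

*Proof.* The lower bound follows from Theorem 2(i) and $D^*\ge1$. The upper bound follows from Theorems 3 and 4. ∎

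### 4.2 Limits of Curved Latent Spaces

**Theorem 2.** *For all $n,\Delta,S$, each of the following holds for some evolving tree with at most $n$ nodes and diameter at most $\Delta$.*

*(i) Every $(D,S)$-tracker in a mixed-curvature product satisfies*
$$D\ge c\min\left\{\sqrt{(\log\Delta)/S},\ \sqrt{(\log\log n)/\log S}\right\}.$$

*(ii) Every $(D,S)$-tracker in a generalized product satisfies*
$$D\ge \frac cS\min\left\{\sqrt{\log\Delta},\ \sqrt{\log\log n}\right\}.$$

The proof is in Appendix B and uses only integer times, so it also applies to discrete-time models.

The hard tree classifies binary strings by attributes whose priorities drift. Each string spans a plane with coordinates time and height. Changing one attribute changes this plane only inside a wedge. We show that two nearly straight images of a plane that agree outside a wedge nearly agree inside it. A tracker must therefore bend at every scale, and its speed limits the total bending.

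### 4.3 Trackers That Attain the Bound

Write $\ell_1^k$ for the mixed-curvature product of $k$ lines.

**Theorem 3.** *Every evolving tree with at most $n$ nodes and diameter at most $\Delta$ has a $(D,S)$-tracker in $\ell_1^k$ with*

$$D=O\big(1+\sqrt{(\log\Delta)/S}\big),\qquad k=O\big(\Delta^2D^2\log(nDS(T+2))\big).$$

*Given the parameters, $f_t$ is computed from random seeds and $(d_s)_{s\le t}$ alone. For each fixed evolution, the construction succeeds with probability at least $1/2$.*

*There is also an $(O(\sqrt{\log\Delta}),2)$-tracker in a Euclidean space.*

The proof in Appendix C composes small random increasing maps of the height, one for each scale. Monotonicity keeps distances from expanding, and a martingale estimate controls the speed.

**Theorem 4.** *Every evolving tree with at most $n$ nodes has a $(D,S)$-tracker in some $\ell_1^k$ with*

$$D=O\big(1+\sqrt{(\log\log n)/\log S}\big).$$

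The proof in Appendix D treats $O(\log\log n)$ scales at a time. Each block perturbs a clock without reversing it, so the speeds of different blocks do not add. This construction may consult future snapshots.

### 4.4 Consequences for Manifold Selection

**Corollary 5.** *There is an absolute constant $D_0$ for which the following hold.*

*(a) For fixed $S$ and unrestricted $n$, the optimal worst-case distortion is $\Theta(\sqrt{\log\Delta})$ in Euclidean spaces, in mixed-curvature products and in generalized products alike. The constants depend on $S$.*

*(b) For $D\ge D_0$ and unrestricted $n$, the threshold speed $S\ge2$ for distortion $D$ in mixed-curvature products is $\Theta(1+D^{-2}\log\Delta)$.*

*(c) For $D\ge D_0$ and unrestricted $\Delta$, this threshold satisfies $\log S=\Theta(1+D^{-2}\log\log n)$.*

*Proof.* Part (a) combines Theorem 2(ii) with the last statement of Theorem 3. For (b) and (c), solve Theorem 1 for $S$. ∎

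## 5 Conclusions, Impact and Future Work

We determined the optimal trade-off between speed and distortion for evolving trees in the latent spaces of RLSTG. At bounded speed, the worst-case distortion in terms of diameter returns to its Euclidean order, although every snapshot is an exact tree. Tree-likeness of snapshots therefore does not by itself guarantee that a curved temporal model can represent the data faithfully.

These results concern worst-case metric fidelity in a geometry that is fixed over time. They do not address task accuracy. Our trackers use many factors, so curvature may still save dimension. Natural next questions are the law for a prescribed dimension and a causal version of Theorem 4.

## Appendix A. Basic Geometries

*Constant curvature.* By Crofton's formula, distance in a Euclidean, spherical or real hyperbolic space equals a suitably normalized invariant measure of the totally geodesic hyperplanes separating the two points. Each such space thus embeds isometrically in $L_1$. Consequently, every finite subset of a mixed-curvature product embeds isometrically in some $\ell_1^k$ [10, 23].

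*CAT(0) spaces.* If $p$ lies a fraction $\theta$ of the way along the geodesic from $a$ to $b$, then

$$d(x,p)^2\le(1-\theta)d(x,a)^2+\theta d(x,b)^2-\theta(1-\theta)d(a,b)^2.\tag{1}$$

The class is closed under $\ell_2$-products [6]. Replacing spherical distances by chordal ones shrinks them by at most $\pi/2$. A $(D,S)$-tracker in a generalized product therefore gives a $(\pi D/2,S)$-tracker in a product of CAT(0) spaces with the sum distance.

*Random coordinates.* The next lemma lets us construct trackers whose values are random variables.

**Lemma A.1.** *On a probability space, a $(D,S)$-tracker $\phi$ in $L_1$ yields a $(9D,S)$-tracker in some $\ell_1^k$. A tracker in $L_2$ likewise yields one in a Euclidean space. The conversion preserves causality.*

*In the $L_1$ case, if $|\phi_t(x)|\le C\Delta$ always, then $k=O(\Delta^2D^2\log(nDS(T+2)))$ gives success probability at least $1/2$.*

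*Proof.* Put $\delta=1/(100DS)$ and $\phi_{-\delta}=\phi_0$. Form $z_t(x)\in\mathbb R^k$ from $k$ independent copies of the process $\phi$, scaled by $1/k$ in the $L_1$ case and by $1/\sqrt k$ in the $L_2$ case.

For large $k$, with probability at least $1/2$, the tracker inequalities hold up to a factor $2$ at all times in $\delta\mathbb Z\cap[-\delta,T]$. This is the law of large numbers. In the bounded $L_1$ case, additive accuracy $1/(100D)$ suffices, and Hoeffding's inequality with a union bound gives the stated $k$.

During $[i\delta,(i+1)\delta]$, let $f_t$ move linearly from $z_{(i-1)\delta}$ to $z_{i\delta}$. Its speed is at most $2S$, and $\|f_t(x)-z_{i\delta}(x)\|\le1/(50D)$. Since $d_t\ge1$, its distances lie between $d_t/(3D)$ and $3d_t$. Take $f_t/3$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preparatory Lemmas

Let $W\subset\mathbb R^2$ be convex with $0\in W$, so that $w\notin W$ implies $2w\notin W$. Let $F,F'$ map a subset of the plane to a metric space and agree outside $W$. Write $\rho(w,z)=d(F(w),F(z))$, and define $\rho'$ from $F'$ in the same way. Put

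$$\beta(w)=\rho(0,w)-\rho'(0,w),\qquad e(w)=\rho(0,w)+\rho(w,2w)-\rho(0,2w)\ge0.$$

Define $e'$ from $\rho'$, and put $\bar e=e+e'$.

**Lemma B.1.** *For $w,z\notin W$, whenever the terms are defined,*

$$|\beta(2w)-\beta(w)|\le\bar e(w),\qquad |\beta(w)-\beta(z)|\le X(w,z)+2\bar e(w)+2\bar e(z),$$

*where $X(w,z)=\rho(z,2w)+\rho(w,2z)-\rho(w,2w)-\rho(z,2z)$.*

*Proof.* The first claim follows from $\beta(2w)-\beta(w)=e'(w)-e(w)$. Since $\rho=\rho'$ on pairs outside $W$, the triangle inequality gives

$$\rho(0,2w)-\rho(0,2z)\le\rho(z,2w)-\rho(z,2z)+e(z),$$
$$\rho'(0,2z)-\rho'(0,2w)\le\rho(w,2z)-\rho(w,2w)+e'(w).$$

Adding gives $\beta(2w)-\beta(2z)\le X(w,z)+\bar e(w)+\bar e(z)$. The right side is symmetric in $w,z$, so it bounds the absolute value. Now apply the first claim to $w$ and to $z$. ∎

**Lemma B.2.** *Let $a,b,x,x'$ lie in a CAT(0) space. Put $\beta(y)=d(y,x)-d(y,x')$ and $e=d(a,x)+d(x,b)-d(a,b)$, and define $e'$ from $x'$. For $0<\lambda\le1$,*

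$$d(x,x')\le\tfrac12|\beta(a)-\beta(b)|+\lambda d(a,b)+(e+e')/\lambda.$$

*On the real line, the last two terms may be replaced by $(e+e')/2$.*

*Proof.* Put $l=d(a,b)$. Let $p$ be the point of $[a,b]$ at distance $\alpha=(l+d(a,x)-d(b,x))/2$ from $a$. Then $d(a,x)=\alpha+e/2$ and $d(b,x)=l-\alpha+e/2$. Substitution in (1) gives $d(x,p)^2\le el/2+e^2/4$, which also holds if $l=0$. Hence $d(x,p)\le\lambda l/2+e/\lambda$. On the line, $d(x,p)=e/2$.

Define $p'$ from $x'$ in the same way. Then $d(p,p')=\frac12|\beta(a)-\beta(b)|$, and the triangle inequality finishes the proof. ∎

### B.2 The Evolving Tree

By rounding $S$ up, assume $S=2^K$ for an integer $K\ge1$. Let $P\ge2$ be a power of two, and let $L\ge P^2K$ and $m\ge1$ be integers. Put

$$r_0=PS,\qquad R=2^Lr_0,\qquad N=SR^2.$$

Then $\log N\le7L$.

*One layer.* Consider binary strings $\sigma$ indexed by $\mathbb Z_N\times\{0,\dots,3N\}$. At time $t$, the bit $(i,j)$ has *level* $j+\operatorname{dist}(t-i,N\mathbb Z)$.

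Take a ray $[0,\infty)$ for each string. Identify the points at height $h$ on two rays if their strings agree in all bits of level less than $h$. This gives a rooted tree. For each $\sigma$ and each $h\in\{0,\dots,3N\}$, attach a leaf $(h,\sigma)$ by a unit edge at height $h$ on the ray $\sigma$. Distinct leaves have distance

$$\delta_t\big((h,\sigma),(h',\sigma')\big)=h+h'+2-2\min\{h,h',g_t(\sigma,\sigma')\},$$

where $g_t(\sigma,\sigma')$ is the least level of a bit in which the strings differ, or $\infty$ if there is none. This distance is $2$-Lipschitz in $t$.

*Nesting.* Let $V$ consist of the $m$-tuples of leaves, and put $a_\ell=N^{m-\ell}$ for $0\le\ell\le m$. If $x,y\in V$ first differ in coordinate $\ell$, set

$$2d_t(x,y)=a_\ell\,\delta_{t/a_\ell}(x_\ell,y_\ell)+\sum_{j>\ell}a_j\big(h(x_j)+h(y_j)+2\big),$$

where $h(\cdot)$ is the first component of a leaf. This is the tree metric obtained by attaching to each leaf a smaller copy of the layer, repeatedly. It is $1$-Lipschitz in $t$, and distinct nodes have distance at least $1$. Take $T=3N^{m+2}$. The size and diameter satisfy

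$$\log|V|\le CmN^2,\qquad \log\operatorname{diam}\le CmL.\tag{2}$$

### B.3 Main Inequality

**Proposition B.3.** *Suppose that, at integer times, this evolving tree has a $(D,S)$-tracker in a product of CAT(0) spaces with the sum distance. Then*

$$\frac LD\le C\left(\frac LP+\mu P\Big(K+\frac Sm\Big)\right),$$

*where $\mu=1$ if all factors are lines, and $\mu=S$ in general.*

*Proof.* Write $d$ for the distance in the product.

**Step 1: choosing a layer.** Let $t$ be a uniform integer in $[T/3,2T/3)$. Independently, choose a node $x$ whose strings are uniform and whose heights are uniform in $\{N,\dots,2N-1\}$, all independent. For integers $1\le a\le N^m$, define the mean speed

$$v(a)=a^{-1}\,\mathbb E\,d(f_{t+a}(x),f_t(x))\in[0,S].$$

Shifting $t$ by an integer of size at most $N^m$ changes its law by at most $N^{-2}$ in total variation. The triangle inequality therefore gives $v(ja)\le v(a)+1$ for positive integers $j$ with $ja\le N^m$.

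The differences $v(a_\ell)-v(a_{\ell-1})$ sum to at most $S$. Fix $\ell\in\{1,\dots,m\}$ for which the difference is at most $S/m$. From now on, measure time and all distances in units of $a_\ell$. Then

$$v(a)-v(a')\le S/m+2\qquad\text{for powers of two }1\le a\le a'\le N.\tag{3}$$

Distinct nodes that differ only in coordinate $\ell$ now have distance $\delta_t/2$ plus a term in $[0,C]$.

**Step 2: a random sheet.** Write $x_\ell=(h,\sigma)$. Let $\sigma|_{s,j}$ be $\sigma$ with all bits of level at least $j$ at time $s$ set to zero. For $w\in\mathbb Z^2$ with $\|w\|_\infty\le6R$, replace the coordinate $x_\ell$ of $x$ by

$$\big(h+w_2,\ \sigma|_{t+w_1,\,h+w_2}\big),$$

and let $F(w)$ be the image of the resulting node under $f_{t+w_1}$.

At time $s$, the leaves $(j,\sigma)$ and $(j,\sigma|_{s,j})$ are attached at the same point. Hence

$$d(F(w),F(z))\le S|w_1-z_1|+|w_2-z_2|+C.\tag{4}$$

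Put $G(w)=\mathbb E\,d(F(0),F(w))$. For the same reason, using a shift of $t$ when $w_1<0$,

$$G(w)=|w_1|\,v(|w_1|)+O(|w_2|+1)\qquad(w_1\ne0).\tag{5}$$

Translating $(t,h)$ by $w$ changes its law by at most $CR/N$, and the distances in (4) are at most $CSR$. Since $N=SR^2$,

$$\mathbb E\,d(F(w),F(z))=G(z-w)+O(1)\qquad(\|w\|_\infty,\|z\|_\infty\le3R).\tag{6}$$

**Step 3: a second sheet.** Fix a scale $r=2^jr_0$ with $0\le j<L$. Flip the bit $(\lfloor t\rfloor\bmod N,\ h-r+1)$ of $\sigma$, and let $F'$ be the resulting sheet. It has the same law as $F$.

At time $t+w_1$, the flipped bit has level at least $h-r+|w_1|$. Thus $F=F'$ outside the wedge

$$W=\{w:w_2>|w_1|-r\}.$$

At time $t$, its level is at most $h-r+2$. Since $r\ge4$,

$$d(F(0),F'(0))\ge r/(2D).\tag{7}$$

Define $\beta$ separately in each factor, as in Section B.1. For $w,z\notin W$, put

$$B(w,z)=\sum_{\text{factors}}\mathbb E|\beta(w)-\beta(z)|.$$

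This is a pseudometric, which depends on $r$. Also put

$$\eta(w)=2G(w)-G(2w)+C_0,\qquad \nabla_sG(w)=G(w+s)-G(w-s).$$

By (6), we can choose the absolute constant $C_0$ so that $\eta\ge1$. Bounded errors can then be absorbed into multiples of $\eta$.

By (6) again, the expectation of $X(w,w+s)$, summed over factors, is

$$G(w-s)+G(w+2s)-G(w)-G(w+s)+O(1).$$

Lemma B.1 therefore gives, for points outside $W$ of sup norm at most $3r$,

$$B(w,2w)\le C\eta(w),\tag{8}$$
$$B(w,w+s)\le\nabla_sG(w+s)-\nabla_sG(w)+C\eta(w)+C\eta(w+s).\tag{9}$$

Let $w^*=(r,0)$. In each factor, apply Lemma B.2 to $F(w^*),F(-w^*),F(0),F'(0)$, with $\lambda=1/(PS)$ in the general case. Together with (4), (6) and (7), this gives

$$\frac r{2D}\le B(w^*,-w^*)+\frac{Cr}P+C\mu P\,\eta(w^*).\tag{10}$$

**Step 4: walking around the wedge.** Join $w^*$ to $-w^*$ by the following chain of lattice points outside $W$.

1. Go from $(r,0)$ to $(r,-r)$ in steps $s=(0,-r/P)$.
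2. For $k=0,\dots,K-1$, go from $(2^{-k}r,-r)$ to $(2^{-k}r,-2r)$ in the same steps. Then jump to $(2^{-k-1}r,-r)$, which is half the current vector.
3. Go from $(r/S,-r)$ to $(-r/S,-r)$ in $2P$ equal steps.
4. Follow the mirror image of parts 1 and 2 in reverse.

The jumps are bounded by (8). Along a straight leg, the $\nabla G$ terms of (9) telescope. By (4), each such term has absolute value at most $Cr/P$. Parts 1 and 3 therefore contribute at most $Cr/P$ besides their $\eta$ terms.

For part 2 we also need cancellation between scales. Consider the leg with abscissa $a$, and write $w^i=(a,-r)+is$. Since $B\ge0$,

$$B(w^0,w^P)\le\sum_{i=0}^{P-2}B(w^i,w^{i+1})+\sum_{i=0}^{P}B(w^i,w^{i+1}).$$

Put $A(a,r)=r^{-1}\nabla_{(0,-r/P)}G(a,-r)$, so that $|A|\le C/P$. We have the identity

$$\nabla_sG(w^{P-1})+\nabla_sG(w^{P+1})=\nabla_{2s}G(w^P)=2rA(a,2r).$$

With (9), it yields

$$\frac{B(w^0,w^P)}r\le2A(a,2r)-2A(a,r)+\frac Cr\sum_{i=0}^{P+1}\eta(w^i).$$

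Over all scales there are at most $L+K\le2L$ positive abscissas $a$. Each occurs for a consecutive run of dyadic scales $r$, so its $A$ terms telescope to at most $C/P$. The mirror legs are treated in the same way.

Let $\mathcal C$ be the set of chain points at scale $r_0$, including the extra points $w^{P+1}$. The corresponding set at scale $2^jr_0$ is $2^j\mathcal C$. Put

$$\Sigma(w)=\sum_{j=0}^{L-1}\frac{\eta(2^jw)}{2^jr_0}.$$

Dividing (10) by $r$ and summing over scales gives

$$\frac L{2D}\le\frac{CL}P+C\sum_{w\in\mathcal C}\Sigma(w)+C\mu P\,\Sigma\big((r_0,0)\big).\tag{11}$$

**Step 5: the total defect.** The sum defining $\Sigma$ telescopes:

$$\Sigma(w)\le\frac2{r_0}\big(G(w)-2^{-L}G(2^Lw)\big)+C.$$

On a vertical leg with $|w_1|=2^{-k}r_0$, equations (3) and (5) give $\Sigma(w)\le C(2^{-k}S/m+1)$. On the horizontal leg, (4) gives $G(w)\le Cr_0$, so $\Sigma(w)\le C$.

Each leg has $O(P)$ points. Hence $\sum_{w\in\mathcal C}\Sigma(w)\le CP(K+S/m)$, and (11) proves the proposition. ∎

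### B.4 Main Theorem

*Part (i).* By Appendix A, we may assume that all factors are lines. Take $m=\lceil S/K\rceil\le2S/K$ and $L=P^2K$. Proposition B.3 gives $D\ge cP$. By (2),

$$\log\operatorname{diam}\le CP^2S,\qquad\log\log|V|\le CP^2\log S.$$

Choose the largest power of two $P\ge2$ for which these upper bounds are at most $\log\Delta$ and $\log\log n$, respectively. If none exists, the minimum in (i) is bounded by an absolute constant. The claim then follows from $D\ge1$ for a two-point tree.

*Part (ii).* By Appendix A, we may assume that all factors are CAT(0). Take $m=1$ and $L=P^2S^2$. Again $D\ge cP$, and both $\log\operatorname{diam}$ and $\log\log|V|$ are at most $CP^2S^2$. Choose $P$ as before. ∎

## Appendix C. Proof of Theorem 3

### C.1 Preparatory Lemmas

Extend $d_t$ to all real times by keeping it constant before $0$ and after $T$. Replace $d_t$ by $d_{2t/3}$, which affects speeds only by a constant factor. Fix a root $o\in V$ and put

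$$h_t(x)=d_t(o,x),\qquad g_t(x,y)=\tfrac12\big(h_t(x)+h_t(y)-d_t(x,y)\big)\quad(x\ne y).$$

Both are $1$-Lipschitz in $t$. Set $g_t(x,x)=\infty$. Since $d_t$ is a tree metric, for each $(t,h)\in\mathbb R^2$ the sets

$$[x]_{t,h}=\{y:g_t(x,y)\ge h\}$$

are the classes of an equivalence relation on $V$.

*Noise at one scale.* For $r>0$, let $(t_i,h_k)_{i,k\in\mathbb Z}$ be a uniformly shifted square grid of mesh $r$. Let $\xi(i,k,A)$, for $A\subseteq V$, be independent uniform signs. With $\chi(z)=(1-|z|)_+$, define

$$\psi_r^x(t,h)=r\sum_{i,k}\xi\big(i,k,[x]_{t_i-r,\,h_k-5r}\big)\,\chi\Big(\frac{t-t_i}r\Big)\chi\Big(\frac{h-h_k}r\Big).$$

At any point, at most four weights are nonzero, and they sum to $1$. Thus $|\psi_r^x|\le r$, and $\psi_r^x$ is $2$-Lipschitz in each variable. For fixed $x$, it is a stationary random field of mean zero. Its value at time $t$ uses only earlier snapshots.

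**Lemma C.1.** *If $h\le g_t(x,y)+2r$, then $\psi_r^x(t,h)=\psi_r^y(t,h)$. If $g_t(x,y)<h-8r$, then no sign with nonzero weight in $\psi_r^x(t,h)$ occurs anywhere in $\psi_r^y$.*

*Proof.* A nonzero weight has $|t-(t_i-r)|<2r$ and $|h-h_k|<r$. In the first case, $g_{t_i-r}(x,y)\ge h-4r>h_k-5r$, so the two classes agree. In the second, $g_{t_i-r}(x,y)<h-6r<h_k-5r$, so they differ. ∎

*The cascade.* Fix $0<\varepsilon\le1/8$ and scales $r_j=2^{j-1}r_1$ for $1\le j\le L$, with independent noises. Define

$$u_0^x(t,h)=h,\qquad u_j^x=u_{j-1}^x+\varepsilon\,\psi_{r_j}^x(t,u_{j-1}^x),\qquad u^x=u_L^x.$$

Note that $|u_{j-1}^x-h|\le r_j/8$. The field $u^x$ is Lipschitz, and $u^x-h$ is bounded and stationary.

**Lemma C.2.**

*(a) The map $u^x(t,\cdot)$ is increasing, and $\mathbb E\,u^x(t,h)=h$.*

*(b) If $h\le g_t(x,y)+r_1$, then $u^x(t,h)=u^y(t,h)$.*

*(c) If $|h-k|\le|t-s|$, then*
$$\mathbb E|u^x(t,h)-u^x(s,k)|\le C(1+\varepsilon^2L)|t-s|.$$
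*Also, $\mathbb E|\nabla u^x|^4\le Ce^{C\varepsilon^2L}$.*

*(d) Fix $x$, $p=(t,h)$ and $r=r_j$. There is a measure-preserving involution $\iota$ of the signs such that $Y=u^x(p)-u^x(p)\circ\iota$ satisfies*

$$\mathbb E|Y|\ge\varepsilon r/2,\qquad \mathbb EY^2\le4\varepsilon^2r^2e^{4\varepsilon^2L}.$$

*It leaves the whole field $u^y$ unchanged if $g_t(x,y)<h-9r$. It leaves $u^x(s,k)$ unchanged if $k\le h-3r$.*

*Proof.* Each step is increasing and has conditional mean displacement zero, which gives (a). Part (b) follows by induction from Lemma C.1.

For (c), take any two points $(t,h)$ and $(s,k)$. Put $\tau=|t-s|$ and $\varphi(z)=\sqrt{z^2+\tau^2}$. The differences $Z_j=u_j^x(t,h)-u_j^x(s,k)$ form a martingale with

$$|Z_j-Z_{j-1}|\le2\varepsilon(|Z_{j-1}|+\tau)\le3\varepsilon\varphi(Z_{j-1}).$$

Between $Z_{j-1}$ and $Z_j$, the function $\varphi$ thus stays within a factor $2$ of $\varphi(Z_{j-1})$. We have $\varphi''\le\tau/\varphi^2$ where $\varphi>0$, and $(\varphi^4)''\le12\varphi^2$. Taylor's formula at each step gives

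$$\mathbb E\varphi(Z_L)\le\varphi(Z_0)+C\varepsilon^2L\tau,\qquad \mathbb E\varphi(Z_L)^4\le e^{C\varepsilon^2L}\varphi(Z_0)^4.$$

The first estimate proves the first claim. The second bounds the fourth moments of difference quotients. By Rademacher's theorem and stationarity, $u^x$ is almost surely differentiable at any fixed point, so Fatou's lemma gives the gradient bound.

For (d), let $\iota$ flip the signs of scale $r$ that have nonzero weight in $\psi_r^x(t,u_{j-1}^x(p))$. Their indices are determined by the grid shifts and the smaller scales. Hence $\iota$ is a measure-preserving involution.

Lemma C.1 gives the claim about $u^y$. If $k\le h-3r$, then $u_{j-1}^x(s,k)<u_{j-1}^x(p)-2r$, so the flipped signs have weight zero in the computation of $u^x(s,k)$.

Finally, put $Y_i=u_i^x(p)-u_i^x(p)\circ\iota$. Then $Y_j=2\varepsilon\psi_r^x(t,u_{j-1}^x(p))$. Some weight is at least $1/4$, so $\mathbb E|Y_j|\ge\varepsilon r/2$, while $|Y_j|\le2\varepsilon r$. From index $j$ on, $Y_i$ is a martingale with $|Y_i-Y_{i-1}|\le2\varepsilon|Y_{i-1}|$. Both moment bounds follow. ∎

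### C.2 Main Theorem

Use the powers of two from $1/32$ up to $\Delta$ as scales, so that $L=O(\log\Delta)$. Take $\varepsilon=\min\{1/8,\sqrt{S/L}\}$ and

$$\phi_t(x)=u^x(t,h_t(x))\in L_1.$$

Fix $x\ne y$, and write $d=d_t(x,y)$ and $g=g_t(x,y)$.

*Upper bound.* By Lemma C.2(b), $u^x(t,g)=u^y(t,g)$. By part (a),

$$\mathbb E|\phi_t(x)-\phi_t(y)|\le(h_t(x)-g)+(h_t(y)-g)=d.$$

*Lower bound.* We may assume $h_t(x)-g\ge d/2$. Choose a scale $r\in(d/40,d/20]$. The involution of Lemma C.2(d) at $(t,h_t(x))$ leaves $\phi_t(y)$ unchanged. Since it preserves the measure,

$$\mathbb E|\phi_t(x)-\phi_t(y)|\ge\tfrac12\mathbb E|Y|\ge\varepsilon d/160.$$

*Speed.* By Lemma C.2(c), the speed is at most $C(1+\varepsilon^2L)\le CS$.

The construction is causal and $|\phi_t(x)|\le C\Delta$. Rescaling and Lemma A.1 give the tracker in $\ell_1^k$.

For the Euclidean statement, choose $r$ uniformly among the $L$ scales and use $\frac12\psi_r^x(t,h_t(x))\in L_2$. The Lipschitz bounds and the first part of Lemma C.1 give bounded speed and distances at most $d$. At the scale in $(d/40,d/20]$, a sign of weight at least $1/4$ occurs for $x$ and not for $y$. The $L_2$ distance is therefore at least $cd/\sqrt L$. Rescale and apply Lemma A.1. ∎

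## Appendix D. Proof of Theorem 4

We keep the notation of Appendix C.1. For points of the $(t,h)$-plane, $|p-q|$ denotes the $\ell_1$ distance.

### D.1 Preparatory Lemmas

We first make the cascade uniformly Lipschitz. For $\Lambda\ge1$, put

$$\tilde u^x(t,h)=\inf\big\{u^x(s,k)+\Lambda(h-k):\ k\le h-|t-s|\big\}.$$

**Lemma D.1.** *Let $\Lambda=C_1e^{C_1\varepsilon^2L}$ for a large absolute constant $C_1$.*

*(a) The field $\tilde u^x$ is $\Lambda$-Lipschitz and nondecreasing in $h$. Moreover, $\mathbb E|\tilde u^x(t,h)-\tilde u^x(t,k)|=|h-k|$.*

*(b) If $h\le g_t(x,y)+r_1$, then $\tilde u^x(t,h)=\tilde u^y(t,h)$.*

*(c) The involution of Lemma C.2(d) satisfies $\mathbb E|\tilde u^x(p)-\tilde u^x(p)\circ\iota|\ge\varepsilon r/4$. Its two invariance properties also hold for $\tilde u$.*

*Proof.* We can write

$$\tilde u^x(t,h)=\inf_{b\ge|a|}\big[u^x(t+a,h-b)+\Lambda b\big],$$

which is nondecreasing in $h$. The cones in the definition are nested, so

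$$\tilde u^x(t,h)\le\tilde u^x(s,k)+\Lambda(h-k)\qquad\text{whenever }k\le h-|t-s|.$$

With monotonicity, this gives the Lipschitz bound in each variable. The field $\tilde u^x-h$ is bounded and stationary, so its mean is constant. This proves (a).

The region $\{(t,h):h\le g_t(x,y)+r_1\}$ contains the cone below each of its points, which proves (b). The same is true of a lower half-plane, which gives the invariance statements in (c).

For the remaining estimate, we use two classical inequalities.

- Morrey's inequality [12] bounds $|u^x(p)-u^x(q)|^4$ by $C|p-q|^4$ times the average of $|\nabla u^x|^4$ over the disc centered at $p$ whose boundary passes through $q$.
- Wiener's maximal inequality [25] applies to a stationary field $Z\ge0$. It bounds by $C\,\mathbb EZ/\lambda$ the probability that the average of $Z$ over some disc centered at $p$ exceeds $\lambda$.

If $\tilde u^x(p)\ne u^x(p)$, then some $q$ has $u^x(p)-u^x(q)>\Lambda|p-q|/2$. Hence Lemma C.2(c) gives

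$$\theta:=\Pr[\tilde u^x(p)\ne u^x(p)]\le Ce^{C\varepsilon^2L}\Lambda^{-4}.$$

Outside an event of probability at most $2\theta$, the difference in (c) equals $Y$. By Cauchy–Schwarz, its expected absolute value is at least

$$\varepsilon r/2-2\varepsilon re^{2\varepsilon^2L}\sqrt{2\theta}.$$

This is at least $\varepsilon r/4$ when $C_1$ is large. ∎

Next we locate the light branches. Let $J=\lfloor\log|V|\rfloor$. For $1\le i\le J$, let $\gamma_i^x(t)$ be the $2^i$-th largest of the numbers $g_t(x,y)$, $y\in V$. These functions are finite and $1$-Lipschitz, and $\gamma_1^x\ge\dots\ge\gamma_J^x$.

**Lemma D.2.** *Let $x\ne y$ and $g=g_t(x,y)$. Then $\min\{\gamma_i^x(t),g\}=\min\{\gamma_i^y(t),g\}$ for all $i$. Moreover, $g$ equals $\gamma_i^x(t)$ or $\gamma_i^y(t)$ for some $i$.*

*Proof.* We have $\gamma_i^x(t)\ge h$ exactly when $|[x]_{t,h}|\ge2^i$. Since $[x]_{t,h}=[y]_{t,h}$ for $h\le g$, the first claim follows.

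The sets $\{z:g_t(x,z)>g\}$ and $\{z:g_t(y,z)>g\}$ are nonempty disjoint subsets of $[x]_{t,g}$. Suppose the first is no larger than the second, and let $\nu$ be its size. Then $\gamma_i^x(t)=g$ for the index with $\nu<2^i\le2\nu$. ∎

### D.2 One Block of Scales

Fix powers of two $a,b$ with $b\ge2a$. Let $\tilde u$ come from the cascade with scales $a,2a,\dots,b$, and let $\zeta$ be an independent uniform sign. For $p=(t,h)$, define

$$z_i=h-\gamma_i^x(t)-2a,\qquad \omega^x(p)=\max_i\big(\min\{z_i,\,2b-z_i\}\big)_+,$$

$$\Psi^x(p)=\tilde u^x(t,h)-\tilde u^x(t,h-\omega^x(p)),\qquad t'=t+\frac{\zeta\,\Psi^x(p)}{8\Lambda}.$$

The function $\omega^x$ is deterministic, $1$-Lipschitz and at most $b$. Hence $\Psi^x$ is $3\Lambda$-Lipschitz, and $|t'-t|\le\omega^x(p)/8$.

We also collapse a strip above each curve $\gamma_i^x$. Put

$$\kappa_{i,s}(h)=\operatorname{median}\{h-3b,\ \gamma_i^x(s)+a,\ h\}.$$

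The *block map* is

$$\Theta^x(t,h)=\big(t',\ \kappa_{J,t'}\circ\dots\circ\kappa_{1,t'}(h)\big).$$

Order the plane by declaring $(s,k)\preceq(t,h)$ if $|h-k|\le t-s$. Each map $(s,h)\mapsto(s,\kappa_{i,s}(h))$ preserves this order, because the median is $1$-Lipschitz in the sup norm.

**Lemma D.3.**

*(a) We have $\mathbb Et'=t$ and $|\Theta^x(p)-p|\le4Jb$.*

*(b) If $\omega^x(p)>0$ and $|p-q|\le a/2$, then $\Theta^x(p)$ and $\Theta^x(q)$ are comparable under $\preceq$.*

*(c) The map $\Theta^x$ preserves $\preceq$.*

*(d) If $h\le g_t(x,y)+a$, then $\Theta^x(t,h)=\Theta^y(t,h)$.*

*Proof.* Part (a) follows from the definitions.

We first record a formula for the collapse. Suppose that $0\le h-\gamma_i^x(s)-a\le3b$. Each $\kappa_{l,s}$ with $l<i$ maps the interval $[\gamma_i^x(s)+a,h]$ into itself, and $\kappa_{i,s}$ maps it to its lower endpoint. Hence

$$\kappa_{J,s}\circ\dots\circ\kappa_{1,s}(h)=\Gamma_i(s):=\kappa_{J,s}\circ\dots\circ\kappa_{i+1,s}\big(\gamma_i^x(s)+a\big).\tag{12}$$

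The function $\Gamma_i$ is $1$-Lipschitz and does not depend on $h$.

For (b), let $i$ attain the maximum defining $\omega=\omega^x(p)>0$. Then $\omega\le z_i\le2b-\omega$, so

$$\tfrac78\omega\le h-\gamma_i^x(t')-2a\le2b.\tag{13}$$

Replacing $p$ by $q$ moves $(t',h)$ by at most $\frac{11}8|p-q|<a$. Thus (12) applies to both points. Their images lie on the graph of $\Gamma_i$ and are comparable.

For (c), let $p\preceq q$. By subdividing the segment between them, assume $|p-q|\le a/2$. Their time difference is at least $|p-q|/2$, and the perturbation changes it by at most $3|p-q|/8$. The new times are therefore in the same order. If $\omega^x$ is positive at either point, apply (b). Otherwise the times are unchanged, and the collapse maps preserve the order.

For (d), Lemma D.2 gives $\omega^x(p)=\omega^y(p)$, and Lemma D.1(b) then gives the same $t'$ for both nodes. Write $\omega$ for the common value.

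If $\omega=0$, then $t'=t$. On heights at most $g_t(x,y)+a$, each $\kappa_{i,t}$ depends only on $\min\{\gamma_i^x(t),g_t(x,y)\}$, and it never increases the height. Lemma D.2 finishes this case.

If $\omega>0$, choose $i$ as in (13). Then

$$\gamma_i^x(t')\le h-2a-\tfrac78\omega<h-a-\tfrac18\omega\le g_{t'}(x,y).$$

By Lemma D.2, $\gamma_l^x(t')=\gamma_l^y(t')$ for all $l\ge i$. Formula (12) gives the same height for $x$ and $y$. ∎

### D.3 Main Theorem

Let $Q$ be the least power of two with $Q\ge200J$. Block $j$ has parameters $a_j=Q^j$ and $b_j=Q^{j+2}$, and different blocks are independent. Let $j$ range over a finite interval of integers for which the intervals $[100Q^j,100Q^{j+1}]$ cover $[1/4,\Delta]$.

Each block has $L=2\log Q+1=O(\log\log n)$ scales. Take

$$\varepsilon=\min\big\{1/8,\ \sqrt{(\ln S)/(C_1L)}\big\},$$

so that $\Lambda\le C_1S$.

For $e\in\{0,1,2\}$, apply the block maps with $j\equiv e\pmod3$ to a point $p$, in increasing order of $j$. Let $U_e^x(p)$ be $\Lambda$ times the final time coordinate. By Lemma D.3(a), the successive time coordinates form a martingale. The same lemma shows that the total displacement before block $j$ is at most $a_j$.

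Define $\phi_t(x)$ to be one of

$$h_t(x),\qquad U_e^x(t,h_t(x))\quad(e=0,1,2),$$

using a single independent uniform choice among the four. We show that $\phi$ is a tracker in $L_1$.

*Speed.* For $s\le t$, we have $(s,h_s(x))\preceq(t,h_t(x))$. By Lemma D.3(c), the final times are in the same order, and their expected difference is $t-s$. The speed is thus at most $\Lambda$.

*Upper bound.* We claim that

$$\mathbb E|U_e^x(t,h)-U_e^x(t,k)|\le|h-k|.\tag{14}$$

By subdivision, assume $|h-k|\le a_j/2$ for every block. As long as $\omega^x$ vanishes at both current points, a block maps them deterministically to two points with equal time coordinates that are no farther apart. If this happens at every block, the left side of (14) is zero.

Otherwise, consider the first block where it fails. By Lemma D.1(a), the two values of $\Psi^x$ have expected absolute difference at most $3|h-k|$. The new times therefore have expected absolute difference at most $3|h-k|/(8\Lambda)$. By Lemma D.3(b), the new points are comparable. Later blocks preserve their order and their conditional mean time difference, so they preserve this expectation. This proves (14).

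Fix $x\ne y$, and write $d=d_t(x,y)$ and $g=g_t(x,y)$. Starting from $(t,g)$, the point $(s,k)$ that enters block $j$ satisfies $k\le g_s(x,y)+a_j$. Lemma D.3(d) and induction give $U_e^x(t,g)=U_e^y(t,g)$. By (14),

$$\mathbb E|\phi_t(x)-\phi_t(y)|\le d.$$

*Lower bound.* If $|h_t(x)-h_t(y)|\ge d/2$, the height coordinate contributes at least $d/8$. Otherwise, both nodes lie at least $d/4$ above height $g$. By Lemma D.2, we may assume $\gamma_i^x(t)=g$ for some $i$.

Put $H=h_t(x)-g\in[d/4,\Delta]$. Choose a block $j$ with $100a_j\le H\le100Qa_j\le b_j/2$, and let $e$ be its residue class. Choose a scale $r\in(H/40,H/20]$ of that block.

Condition on the earlier blocks. The current point $p=(s,k)$ of $x$ is within $a_j$ of $(t,h_t(x))$. At $p$, we thus have $z_i\in[H-3a_j,H-a_j]$, and so

$$\omega^x(p)\ge H-3a_j\ge3r,\qquad g_s(x,y)\le k-H+a_j<k-9r.$$

The involution of Lemma D.1(c) at $p$ therefore leaves $\tilde u^x(s,k-\omega^x(p))$ and the whole field $\Psi^y$ unchanged. It changes $\tilde u^x(p)$ by at least $\varepsilon r/4$ in expected absolute value.

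After this block, the time coordinates of $x$ and $y$ consequently have expected absolute difference at least $\varepsilon r/(64\Lambda)$. Their difference is a martingale, so later blocks cannot reduce this expectation. Hence

$$\mathbb E|\phi_t(x)-\phi_t(y)|\ge c\varepsilon d.$$

Thus $\phi$ is a $(C/\varepsilon,C_1S)$-tracker in $L_1$. Since $1/\varepsilon=O\big(1+\sqrt{(\log\log n)/\log S}\big)$, rescaling and Lemma A.1 complete the proof. ∎
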